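# A Short Flow Proof that an Approximate Linear Programming Bound Equals the Held-Karp Bound for the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toriello proved that two lower bounds for the asymmetric *traveling salesman problem* (TSP) coincide for all real arc costs. One is the Held-Karp bound. The other is the *approximate linear programming* (ALP) bound in which the cost-to-go at each city is an affine function of the set of unvisited cities. We give a short proof that obtains both inequalities from one observation: after aggregating its variables, the dual of the ALP is the classical multi-commodity flow relaxation. The only result used without proof is linear programming duality. The argument also gives polynomial-size flow formulations of the corresponding ALP bounds for the average-cost and precedence-constrained TSP.

## 1 Introduction

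Different formulations of a combinatorial problem sometimes lead to the same *linear programming* (LP) bound. When they do, is there a simple reason? For the *traveling salesman problem* (TSP), the usual reference point is the *Held-Karp* bound [6], the value of the subtour relaxation of Dantzig, Fulkerson and Johnson [3]. The multi-commodity flow formulations of Wong [16] and Claus [2] give this bound too, and there the reason is the max-flow min-cut theorem; see [7, 10].

*Approximate linear programming* (ALP) [11] produces bounds in another way, by confining the value function of a dynamic program to a subspace. Toriello [12] applied it to the TSP recursion of [1, 5]. He showed that an affine approximation is at least as strong as the Held-Karp bound, by converting dual Held-Karp solutions into ALP solutions. In [13] he proved the opposite inequality. That proof applies Farkas' Lemma to a lifting problem, eliminates one family of multipliers, regroups and sorts the other, and rearranges the resulting sum into subtour elimination constraints. These two arguments together form the only proof of the equality that we know of.

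This paper makes two contributions:

i) We prove the equality for arbitrary real costs by a single argument. Keeping only the moves made while a city $k$ is unvisited turns a dual ALP solution into a unit flow from the depot to $k$. Conversely, thresholding such flows gives a dual ALP solution. This replaces both the construction of [12] and the Farkas computation of [13].

ii) We use the same correspondence to write the ALP bounds of [13] for the average-cost and precedence-constrained TSP as flow LPs of polynomial size.

The equality and the dual LP are from [13], which already reads the dual constraints as balance conditions. The flow relaxation is that of [2, 16], and the threshold decomposition is the one behind the Lovász extension [9]. Reducing an ALP to a compact LP in marginal variables is a known technique in revenue management [15]. Our contribution is to identify the marginals here with those flows, and the proof that results.

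Section 2 states the two bounds and proves the fact about flows that we need. Section 3 proves the equality, Section 4 treats the two variants, and Section 5 concludes.

## 2 Formulation and Preliminaries

Let $N := \{1,\dots,n\}$, $n \ge 1$, be the cities and $0$ the depot; we write $i$ for $\{i\}$. Let $A$ be the set of ordered pairs of distinct elements of $N \cup 0$, and let $c \in \mathbb{R}^A$ be arbitrary. The arcs entering and leaving a set $U$ form $\delta^-(U)$ and $\delta^+(U)$, and $x(B) := \sum_{a \in B} x_a$. In particular, $\delta^-(N) = \delta^+(0)$ and $\delta^+(N) = \delta^-(0)$. A vector $x \in \mathbb{R}^A$ is *balanced* at $i$ if $x(\delta^-(i)) = x(\delta^+(i))$.

The Held-Karp bound is $z_{HK} := \min\{c^\top x : x \in P\}$, where $P$ is the set of $x \ge 0$ with

$$x(\delta^-(i)) = x(\delta^+(i)) = 1, \qquad i \in N \cup 0, \tag{1a}$$

$$x(\delta^-(U)) \ge 1, \qquad \varnothing \ne U \subseteq N. \tag{1b}$$

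The constraints $x(\delta^+(U)) \ge 1$, also listed in [13], are implied, since (1a) gives $x(\delta^+(U)) = x(\delta^-(U))$. The set $P$ is compact and contains every tour.

The ALP of [12, 13] estimates the cost of finishing the tour from $i$, with $U$ still unvisited, by $\pi_{i0} + \sum_{k \in U} \pi_{ik}$. Its value $z_{ALP}$ is the optimum of the following LP in free variables $y$ and $\pi$:

$$\max\ y \tag{2a}$$

$$\text{s.t. } y - \pi_{i0} - \sum_{k \in N \setminus i} \pi_{ik} \le c_{0i}, \qquad i \in N, \tag{2b}$$

$$\pi_{i0} - \pi_{j0} + \pi_{ij} + \sum_{k \in U} (\pi_{ik} - \pi_{jk}) \le c_{ij}, \qquad i \in N,\ j \in N \setminus i,\ U \subseteq N \setminus \{i,j\}, \tag{2c}$$

$$\pi_{i0} \le c_{i0}, \qquad i \in N. \tag{2d}$$

Given $x \ge 0$ and $k \in N$, a *$k$-flow under $x$* is a vector $f$ with $0 \le f \le x$ that is balanced at every city of $N \setminus k$. Its *value* is $v(f) := f(\delta^-(k)) - f(\delta^+(k))$. Adding the balance equations of $U \setminus k$ gives

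$$v(f) = f(\delta^-(U)) - f(\delta^+(U)) \le x(\delta^-(U)), \qquad k \in U \subseteq N. \tag{3}$$

Equality holds exactly when $f = x$ on $\delta^-(U)$ and $f = 0$ on $\delta^+(U)$. In that case we say that $f$ *saturates* $U$.

The next lemma is the max-flow min-cut theorem [4]. We include its usual proof.

**Lemma 1.** *For every $x \ge 0$ and $k \in N$, some $k$-flow under $x$ saturates a set $U$ with $k \in U \subseteq N$.*

*Proof.* By compactness there is a $k$-flow $f$ of maximum value. Let $U$ be the set of cities that cannot be reached from $0$ by stepping forward along arcs with $f_a < x_a$ and backward along arcs with $f_a > 0$. Then $k \in U$, since otherwise a small push along a path to $k$ would increase $v(f)$. No step enters $U$, so $f$ saturates $U$. □

## 3 Bound Equivalence

**Theorem 2** (Toriello [12, 13])**.** *For every $n \ge 1$ and $c \in \mathbb{R}^A$, $z_{HK} = z_{ALP}$.*

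*Proof.* Index each constraint of (2) by a *move* $(a,R)$, where $a$ is its arc and $R$ is the set of cities unvisited just before $a$ is traversed. Thus $R = N$ in (2b), $R = U \cup j$ in (2c), and $R = \varnothing$ in (2d). Equivalently, a pair $(a,R)$ with $R \subseteq N$ is a move if and only if, for every $k \in N$,

$$k \in R \ \text{ if } a \text{ enters } N \text{ or } \{k\}, \qquad\quad k \notin R \ \text{ if } a \text{ leaves } N \text{ or } \{k\}. \tag{4}$$

Give each move a dual variable $w_a^R \ge 0$, and set

$$x_a := \sum_R w_a^R, \qquad f_a^k := \sum_{R \ni k} w_a^R. \tag{5}$$

In the constraint of $(a,R)$, the coefficient of $y$ is $1$ if $a$ enters $N$, and $0$ otherwise. The coefficient of $\pi_{i0}$ is $1$ if $a$ leaves $i$, $-1$ if $a$ enters $i$, and $0$ otherwise. For $k \in N \setminus i$, the coefficient of $\pi_{ik}$ equals that of $\pi_{i0}$ if $k \in R$, and is $0$ otherwise. The dual of (2) is therefore

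$$\min_{w \ge 0}\ c^\top x \tag{6a}$$

$$\text{s.t. } x(\delta^-(N)) = 1, \tag{6b}$$

$$x \text{ is balanced at every } i \in N, \tag{6c}$$

$$f^k \text{ is balanced at every } i \in N \setminus k, \qquad k \in N. \tag{6d}$$

We show that the vectors $x$ arising from feasible solutions of (6) are exactly the points of $P$. Then (6) has the finite optimum $z_{HK}$, and LP duality gives the theorem.

*From moves to flows.* Let $w$ be feasible and $k \in N$. By (5) and (6d), $f^k$ is a $k$-flow under $x$. By (4), it saturates both $N$ and $\{k\}$. Hence (3) and (6b) give

$$x(\delta^-(k)) = v(f^k) = x(\delta^-(N)) = 1, \qquad\quad x(\delta^-(U)) \ge 1 \ \text{ for } k \in U \subseteq N.$$

As $k$ is arbitrary, (1b) holds. Adding the equations (6c) shows that $x$ is also balanced at $0$, so (1a) holds. Thus $x \in P$.

*From flows to moves.* Let $x \in P$. For each $k \in N$, Lemma 1 and (1b) give a $k$-flow $f^k$ under $x$ of value at least $1$. Since $x(\delta^-(N)) = x(\delta^-(k)) = 1$, inequality (3) is tight for $N$ and for $\{k\}$, so $f^k$ saturates both. For each arc $a$ and each $\theta \in [0, x_a)$, put

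$$R_a(\theta) := \{k \in N : f_a^k > \theta\}.$$

By saturation, $f_a^k = x_a$ if $a$ enters $N$ or $\{k\}$, and $f_a^k = 0$ if $a$ leaves $N$ or $\{k\}$. So $(a, R_a(\theta))$ satisfies (4) and is a move. Let $w_a^R$ be the length of the set $\{\theta \in [0,x_a) : R_a(\theta) = R\}$. The two sums in (5) are then the lengths of $[0,x_a)$ and $[0,f_a^k)$, so they return the given $x$ and $f^k$. These vectors satisfy (6b)–(6d), so $w$ is feasible. □

The proof is constructive. A point of $P$ lifts to a solution of (6) of the same cost by $n$ maximum flow computations and one sort per arc. The sets $R_a(\theta)$ are nested, so each arc carries at most $n+1$ positive variables.

## 4 Application to Other TSP Models

The second half of the proof works for any choice of flows of value $1$. Hence (5) maps the feasible region of (6) onto the multi-commodity flow polytope

$$Q := \{(x, f^1, \dots, f^n) : x \in P, \ \text{each } f^k \text{ is a } k\text{-flow under } x \text{ of value } 1\}.$$

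By (3), the constraints (1b) are redundant in this description, so $Q$ needs only $O(n^3)$ variables and constraints. We apply this to two variants from [13], again with arbitrary real costs.

### 4.1 Average-Cost TSP

In this variant the move $(a,R)$ costs $|R|\,c_a$, and this quantity replaces $c_a$ in (2). The dual keeps its feasible region. Since $\sum_R |R|\, w_a^R = \sum_k f_a^k$, the ALP bound equals

$$\min\Big\{ \sum_{k \in N} c^\top f^k : (x,f) \in Q \Big\}.$$

### 4.2 Precedence-Constrained TSP

Let $\prec$ be a strict partial order on $N$, where $k \prec \ell$ means that $k$ must be visited before $\ell$. Call $R \subseteq N$ *closed* if $k \in R$ and $k \prec \ell$ imply $\ell \in R$. The ALP of [13, Section 4.2] keeps the constraints of those moves $((i,j),R)$ for which $R$, $R \setminus j$ and $(R \cup i) \setminus 0$ are all closed. We claim that its value is

$$\min\{ c^\top x : (x,f) \in Q,\ f^k \le f^\ell \text{ whenever } k \prec \ell \}. \tag{7}$$

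Any tour that respects $\prec$ is feasible in (7), with $f^k$ its initial segment up to $k$, so the minimum is finite. The dual of the ALP is (6) restricted to the retained moves. Their sets $R$ are closed, so (5) gives $f^k \le f^\ell$ for $k \prec \ell$.

Conversely, let $(x,f)$ be feasible in (7), let $a = (i,j)$, and let $R = R_a(\theta)$. The inequalities $f^k \le f^\ell$ make $R$ closed.

- If $k \prec j$, then $f^k \le f^j = 0$ on $\delta^+(j)$. Balance at $j$ gives $f^k = 0$ on $\delta^-(j)$, so $k \notin R$. Hence $R \setminus j$ is closed.
- If $i \prec \ell$, then $f^\ell \ge f^i = x$ on $\delta^-(i)$. Balance at $i$ gives $f^\ell = x$ on $\delta^+(i)$, so $\ell \in R$. Hence $(R \cup i) \setminus 0$ is closed.

Thus thresholding uses only retained moves, and LP duality proves the claim. For earlier multi-commodity flow models of this problem, see [8].

## 5 Conclusions

The dual of the affine ALP constrains the unvisited set only through its marginals, one city at a time, and those marginals are unit flows from the depot. This is why the ALP gives exactly the Held-Karp bound.

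The argument does not directly cover general time-dependent costs or time slots, where the marginals no longer determine cost and feasibility. It would be interesting to find flow descriptions for those bounds, for the stronger ALPs of [12], and for the stochastic model of [14].
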